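\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{Optimal Regret for Pairwise-Feedback Auctions\\ with a Black-Box Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller repeatedly allocates a made-to-order good to one of $n$ strategic agents and learns only the recipient's answer to one yes-or-no question. Given a learner whose error after $k$ samples is of order $k^{-1/2}$, Robertson and Koyejo imitate the second-price auction with regret $\tilde O(H^{2/3})$ over $H$ rounds. We determine the optimal conversion from learning rate to regret. If requests are i.i.d.\ and an offline learner has $L_q$ error $(d/k)^\alpha$, where $\alpha q\le1$, the minimax regret is
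\[
\tilde\Theta\Big(\min\Big\{H,\ H\big[n(nd/H)^{\alpha q}\big]^{1/\max\{q,\,1+\alpha q\}}\Big\}\Big).
\]
Our mechanism attains this bound simultaneously for welfare, revenue and the gain from misreporting. The lower bound holds for welfare alone, with honest agents. For root-mean-square error $\sqrt{d/k}$, which covers Robertson and Koyejo's linear model, the rate improves from $H^{2/3}$ to $n\sqrt{dH}$. If only the mean absolute error is controlled, their exponents cannot be improved. The mechanism charges only the recipient, keeps every price in $[0,1]$, is exactly individually rational ex ante at every horizon, and retains second-price guarantees when agents collude.
\end{abstract}

\section{Introduction}

A customer who orders generated text or artwork finds out what it is worth only after receiving it. Robertson and Koyejo \cite{RK} therefore proposed an auction without bids. The recipient says whether the good was worth more than a reference amount, a learning algorithm fits values to these answers, and the seller runs a second-price auction on the fitted values. Their main result (Theorem 5.1 of \cite{RK}) gives asymptotic truthfulness and individual rationality. Its welfare and revenue regret is $\tilde O(H^{2/3})$ for a learner with the slow rate $k^{-1/2}$ and $\tilde O(H^{1/2})$ for the fast rate $k^{-1}$. They leave open whether randomization improves these rates, and they do not treat collusion or alias accounts.

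We show that the optimal rate depends on the norm in which the learner is accurate. Our contributions are as follows.

\begin{enumerate}
\item \textbf{A faster mechanism.} For any offline learner with an $L_q$ guarantee, we bound welfare regret, revenue regret and the gain from lying by the expression in the abstract (Theorem \ref{thm:main}). In the linear model of \cite{RK} this gives $\tilde O(\sqrt H)$ with no further assumption (Corollary \ref{cor:linear}).
\item \textbf{Stronger incentive properties.} A truthful agent has nonnegative expected utility at every horizon, however the others behave. Up to the same error, a coalition obtains no more than a bidding ring would in a second-price auction with known values.
\item \textbf{Matching lower bounds.} The rate is optimal in $n$, $d$ and $H$ up to logarithms, even for honest agents (Theorem \ref{thm:lower}). Strategic reporting and the revenue requirement thus cost at most logarithmic factors in the minimax rate.
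\end{enumerate}

There are two obstacles. The first is that the price is the value of an agent who ought to lose. Sampling her $k$ times costs order $k$ in welfare and leaves a pricing error of order $H/\sqrt k$, and these balance at $H^{2/3}$. We instead sample the losers for a random length of time and charge a price that is accurate in expectation. The winner is fixed before this randomness is drawn, so she cannot exploit the noise. The second obstacle is that a black-box learner gives no confidence intervals, while a liar can influence which requests the other agents are trained on. We impose nested intervals of predetermined width and bound the expected distance from each value to its interval. The nesting also keeps the random price between zero and the winner's estimated value.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} sets up the model. Section \ref{sec:mech} defines the mechanism and Section \ref{sec:analysis} states the results. Full proofs are in Appendix \ref{app:proofs}.

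\section{Related work}\label{sec:related}

\subsection{Mechanism design and machine learning}

Auctions in which utility is reported after allocation go back to Nazerzadeh, Saberi and Vohra \cite{NSV}. The contextual model, the uniformly random comparison point and the use of a black-box learner come from \cite{RK}. Table \ref{tab:rates} compares the rates. Kandasamy et al.\ \cite{KGJS} learn VCG mechanisms from reported rewards, without contexts, with regret and gain from lying $\tilde O(H^{2/3})$. Their $\Omega(H^{2/3})$ lower bound concerns the expected maximum of the realized welfare, agent and seller regrets. Like \cite{RK}, we bound each regret in expectation, so that lower bound does not apply.

\subsection{Partially-informed auctions}

Other work assumes that agents bid and that the seller observes the outcome, such as a click. Deterministic truthful mechanisms then have regret $\Omega(H^{2/3})$ \cite{BSS,DK}. Babaioff, Kleinberg and Slivkins \cite{BKS} obtain square-root welfare regret by randomizing and paying rebates. Zhang and Luo \cite{ZL} obtain square-root revenue regret in contextual pay-per-click auctions, taking the bids as given. For procurement with finitely many contexts, Chen, Feng and Zhao \cite{CFZ} combine welfare regret $\tilde O(\sqrt H)$ with deviation gain $\tilde O(H^{3/4})$ under a margin condition. The procurement auction of Rontogiannis et al.\ \cite{RVG} tracks the second price with cumulative error $\tilde O(H^{2/3})$. In our setting, all information about values comes from unverifiable one-bit reports.

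\subsection{Regression oracles and unbiased estimation}

Without incentives, Simchi-Levi and Xu \cite{SX} reduce contextual bandits to offline regression. Our welfare exponent for $q=2$ agrees with theirs. Elimination at dyadic scales, with separate data for each scale, follows Auer \cite{Auer}. Our closing price is a single-term randomized estimator in the sense of Rhee and Glynn \cite{RG}. Keeping such an estimator bounded through nested envelopes is an idea from Bernoulli factories \cite{NP,LKPR}, which Dughmi et al.\ \cite{DHKN} brought to mechanism design. Our lower bounds adapt ideas from apple tasting \cite{HLL} and the change-of-measure argument of \cite{ACFS}.

\begin{table}[ht]
\centering
\caption{Regret up to logarithms. The middle column shows only the dependence on $H$. Its last entry results from balancing the two error terms in \cite{RK}.}
\label{tab:rates}
\smallskip
\begin{tabular}{lcc}
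\toprule
Error of the learner & From \cite{RK} & This paper (tight)\\
\midrule
$L_1$ error $d/k$ & $H^{1/2}$ & $n\sqrt{dH}$\\
$L_1$ error $\sqrt{d/k}$ & $H^{2/3}$ & $nd^{1/3}H^{2/3}$\\
$L_q$ error $\sqrt{d/k}$, $1<q<2$ & $H^{2/3}$ & $nd^{q/(2+q)}H^{2/(2+q)}$\\
$L_2$ error $\sqrt{d/k}$ & $H^{2/3}$ & $n\sqrt{dH}$\\
$L_2$ error $(d/k)^\alpha$, $\alpha<1/2$ & $H^{1/(1+\alpha)}$ & $\sqrt n\,(nd)^\alpha H^{1-\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem setting.} There are $n\ge2$ agents. Round $t$ proceeds as follows.
\begin{enumerate}
\item The mechanism observes a \emph{profile} $w_t=(w_{1t},\dots,w_{nt})\in\mathcal W^n$ of requests.
\item It chooses a recipient $I_t$ and charges her $p_t$.
\item She receives the good and observes her utility $u_{I_tt}\in[0,1]$.
\item The mechanism draws $c_t$ uniformly from $[0,1]$, and she reports a bit $r_t$.
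\end{enumerate}

\begin{assumption}\label{ass:iid}
The pairs $(w_t,(u_{it})_{i})$ are i.i.d.\ over rounds, and $\E[u_{it}\mid w_t]=\mu_i(w_{it})$ for unknown functions $\mu_i$. The requests of different agents may be dependent.
\end{assumption}

Let $\nu$ be the unknown law of $w_t$. Write $\mu_{it}=\mu_i(w_{it})$, and let $\gamma_t$ be the second largest of $\mu_{1t},\dots,\mu_{nt}$. A maximum over an empty set is $0$.

\begin{definition}
Agent $i$ is \emph{truthful} if $r_t=\I(u_{it}\ge c_t)$ whenever $I_t=i$.
\end{definition}

Given the profile, a truthful report is a Bernoulli variable with mean $\mu_{it}$. A general reporting strategy may be randomized. It may depend on the true instance and on everything that has happened so far, including other agents' reports and the mechanism's past coin tosses. As in \cite{RK}, agents are strategic only in their reports.

\begin{definition}
The utility of agent $i$ is $U_i(H)=\E\sum_{t\le H}\I(I_t=i)(\mu_{it}-p_t)$. Her \emph{gain from misreporting} is the supremum of the increase in $U_i(H)$ over her strategies, when all other agents are truthful.
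\end{definition}

\begin{definition}
With all agents truthful, the \emph{welfare regret} is $\E\sum_{t\le H}(\max_i\mu_{it}-\mu_{I_tt})$ and the \emph{revenue regret} is $\E\sum_{t\le H}(\gamma_t-p_t)$.
\end{definition}

The mechanism has access to a learning algorithm $\mathcal L$ with known parameters $q\ge1$, $0<\alpha\le1/q$ and $d\ge1$.

\begin{assumption}\label{ass:learn}
Fix an agent $j$, an integer $k\ge1$ and a measurable set $B$ of profiles. Draw $k$ independent profiles. Give $\mathcal L$ the numbers $j,k$ and, for each drawn profile in $B$, the request and truthful report of $j$. Its output $f:\mathcal W\to[0,1]$ satisfies
\[
\E\int_B|f(w_j)-\mu_j(w_j)|^q\,d\nu(w)\le(d/k)^{\alpha q}.
\]
When $q=1$, this is required only for $B=\mathcal W^n$.
\end{assumption}

For $q=1$ this follows from the learning-rate hypothesis of \cite{RK}. For $q>1$ it follows from an ordinary distribution-free regression bound (Section \ref{sec:linear}). Throughout, we put
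\[
\beta=\alpha q\in(0,1],\qquad \kappa=\max\{q,1+\beta\},\qquad \rho(T)=\big[n(nd/T)^\beta\big]^{1/\kappa}.
\]

\section{The proposed mechanism}\label{sec:mech}

The mechanism resembles an ascending auction, run for every profile at once, in which the seller bids on behalf of the agents. It restarts in epochs of lengths $T=2,4,8,\dots$, so it does not need to know $H$. In an epoch of length $T=2^\Lambda$, set
\[
k_T=\lceil2^{q+8}\rho(T)T/n\rceil,\qquad K=2\Lambda+1,\qquad m=Kk_T,\qquad\delta_s=2^{-s}.
\]
The epoch consists of stages $s=0,1,\dots$ and is cut off after $T$ rounds. Stage $s$ has $nm2^s$ rounds, in which the agents take \emph{turns} cyclically.

After stage $s$, a profile $w$ has proxy bids $b_j^s(w)$ and a set $A^s(w)$ of active agents. The second largest proxy bid is $\hat\gamma^s(w)$. The \emph{leader} is the agent with the largest proxy bid, with ties broken by index. Initially $b_j^0=0$, $A^0=[n]$, and every profile is \emph{open}. We omit the argument $w$ when it is clear.

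\medskip
\noindent\textbf{Algorithm 1 (one epoch).}

\smallskip
\noindent\emph{During stage $0$,} the agent whose turn it is receives the good for free. An agent who never reports $1$ in this stage is \emph{silent}.

\smallskip
\noindent\emph{During stage $s\ge1$,} suppose that profile $w$ arrives on the turn of agent $j$.
\begin{itemize}
\item If $w$ is open, the recipient $I$ is $j$ when $j\in A^{s-1}$, and the leader otherwise. The list price is $\min\{b_I^{s-1},\hat\gamma^{s-1}\}$.
\item If $w$ is closed, the recipient is its leader and the list price is its closing price $P(w)$.
\end{itemize}
The recipient pays the list price, except that the first $3m$ units of each agent's bill in the epoch are waived.

\smallskip
\noindent\emph{At the end of stage $s\ge1$,} do the following.
\begin{enumerate}
\item \textbf{Fit.} Let $B_j^s$ be the set of open profiles with $j\in A^{s-1}$. Split the turns of $j$ in this stage into $K$ batches of size $k_T2^s$. Run $\mathcal L$ on each batch with $B=B_j^s$, and let $\hat\mu_j^s$ be the pointwise median of the outputs. If $q=1$ and $s>1$, use $\hat\mu_j^s=\hat\mu_j^1$ instead. If $j$ is silent, use $\hat\mu_j^s=0$.
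\item \textbf{Raise bids.} For each open profile and each $j\in A^{s-1}$, let $b_j^s$ be the point of $[b_j^{s-1},\,b_j^{s-1}+\delta_s]$ nearest to $\hat\mu_j^s(w_j)-\delta_s/2$. The other bids are unchanged. Set
\[
A^s=\{j\in A^{s-1}:b_j^s+\delta_s>\hat\gamma^s\}.
\]
\item \textbf{Separate.} An open profile \emph{separates} at the first stage $\sigma=\sigma(w)$ with $\max_jb_j^\sigma\ge\hat\gamma^\sigma+\delta_\sigma$. It stays open for now.
\item \textbf{Close.} Toss one fair coin. On heads, close every open profile with $\sigma<s$, at the price
\begin{equation}\label{eq:price}
P(w)=\hat\gamma^\sigma+2^{s-\sigma}(\hat\gamma^s-\hat\gamma^{s-1}).
\end{equation}
The state of a closed profile is frozen for the rest of the epoch.
\end{enumerate}

Profiles need not be enumerated. The state of an arriving profile is recomputed from the stored fits and coins with $O(n\log^2T)$ model evaluations.

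To see the purpose of step 4, take a profile that separates at stage $\sigma$. Its active agents have values within about $\delta_\sigma$ of one another, so exploring it costs about $\delta_\sigma$ per round. It is still open after stage $s$ with probability $2^{\sigma-s}$, which makes the expected cost about $\delta_s$. The weight in \eqref{eq:price} cancels the probability of closing at stage $s$, so the expected price telescopes to the estimate that continued exploration would have produced.

\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:iid} and \ref{ass:learn}, Algorithm 1 charges only the recipient, and $p_t\in[0,1]$. There is an absolute constant $C_0$ such that the following hold for every $H\ge1$, with
\[
R(H)=C_02^q\,H\rho(H)\log^2(2H).
\]
\begin{enumerate}
\item \emph{Individual rationality.} If agent $i$ is truthful, then whatever the others report, $U_i(H)\ge0$ and $\E\sum_{t\le H}\I(I_t=i)(p_t-\mu_{it})_+\le R(H)$.
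\item \emph{Truthfulness.} Each agent's gain from misreporting is at most $R(H)$.
\item \emph{Welfare and revenue.} The welfare regret and the absolute value of the revenue regret are at most $R(H)$.
\item \emph{Collusion.} Suppose that a set $C$ of agents uses any joint strategy and that $G=[n]\setminus C$ is truthful. Then
\[
\sum_{i\in C}U_i(H)\le\E\sum_{t\le H}\Big(\max_{i\in C}\mu_{it}-\max_{j\in G}\mu_{jt}\Big)_++R(H).
\]
Moreover, the expected revenue is at least that of the second-price auction among $G$ alone, minus $R(H)$.
\end{enumerate}
\end{theorem}

The proof works within one epoch, and we may assume $\rho(T)<1$, since otherwise stage $0$ fills the epoch. For a profile $w$, abbreviate $\mu_j(w_j)$ to $\mu_j$. Define the \emph{excess error} of a non-silent agent by
\[
\xi_j^s(w)=\max_{1\le h\le s}\I(w\in B_j^h)\big(|\hat\mu_j^h(w_j)-\mu_j|-\delta_h/2\big)_+,
\]
and put $\xi_j^s(w)=\mu_j$ for a silent agent. The first lemma is deterministic.

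\begin{lemma}\label{lem:bracket}
Let $s=0$, or let $w$ be open during stage $s\ge1$.
\begin{enumerate}
\item[(a)] All bids lie in $[0,1-\delta_s]$, and the leader belongs to $A^s$. For $s\ge1$ we have $0\le\hat\gamma^s-\hat\gamma^{s-1}\le\delta_s$. The leader does not change after separation.
\item[(b)] Every agent satisfies $b_j^s-\xi_j^s\le\mu_j\le\max\{b_j^s+\delta_s,\hat\gamma^s\}+\xi_j^s$.
\end{enumerate}
Moreover, in every round of stage $\ell+1$ the list price $\pi$ satisfies
\begin{equation}\label{eq:cap}
0\le\pi\le\min\{1,\ \mu_I+\xi_I^\ell\},
\end{equation}
and $\pi=0$ if $I$ is silent.
\end{lemma}

Only errors larger than $\delta_s/2$ contribute to $\xi_j^s$. This is why a higher moment of the error improves the rate.

\begin{lemma}\label{lem:error}
Let $j$ be truthful. Fix any strategies of the other agents and any outcomes of the epoch's coins.
\begin{enumerate}
\item[(a)] Condition on a history of stage $0$ in which $j$ is not silent. With probability at least $1-1/(4T)$, every completed stage $s$ has $\int\xi_j^s\,d\nu\le m/T$.
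\item[(b)] Without this conditioning, $\E\int\xi_j^s\,d\nu\le3m/T$ for every completed stage $s$.
\end{enumerate}
\end{lemma}

The central lemma says that, on average, a recipient pays nearly the value of her best truthful rival or more, whatever the liars do.

\begin{lemma}\label{lem:round}
Let the agents in $G$ be truthful, let $S\subseteq[n]$, and put $\varepsilon=3nm/T$. In a round of stage $\ell+1$ with recipient $I$ and list price $\pi$,
\begin{equation}\label{eq:under}
\E\Big[\I(I\in S)\Big(\max_{j\in G\setminus\{I\}}\mu_j-\pi\Big)\Big]\le6\delta_\ell+\Lambda\varepsilon.
\end{equation}
If $G=[n]$ and $\gamma$ is the second largest value in the round, then also
\begin{align}
\E[\I(I\in S)(\pi-\gamma)]&\le\delta_\ell+2\Lambda\varepsilon,\label{eq:over}\\
\E[\max_j\mu_j-\mu_I]&\le5\delta_\ell+2\varepsilon.\label{eq:welfare}
\end{align}
\end{lemma}

Finally, the waiver covers overcharges with high probability, and the free goods of stage $0$ pay for the remaining risk.

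\begin{lemma}\label{lem:ir}
Whatever the others report, a truthful agent has nonnegative expected utility over every initial segment of an epoch.
\end{lemma}

\noindent\textbf{Remarks.} Logarithms in the learning rate can be absorbed into $d$. If Assumption \ref{ass:learn} holds with a nondecreasing function $d(k)$, use $d(T)$ in the epoch of length $T$. Theorem \ref{thm:main} then holds with $d=d(2H)$.

Part 4 covers an agent who submits copies of her request from several accounts. The accounts together earn at most her second-price utility plus $R(H)$, where $n$ now counts accounts.

\subsection{Estimating the value model with pairwise feedback}\label{sec:linear}

Suppose that a regression method has expected $q$th-power error at most $(d/k)^\beta$ from $k$ samples, under every request distribution. Then it satisfies Assumption \ref{ass:learn} with $2d$ in place of $d$. To check this, let $z=\nu(B)>0$ and let $Z\sim\mathrm{Bin}(k,z)$ count the samples in $B$. Since $\E[1/(Z+1)]\le1/(kz)$ and $\beta\le1$, Jensen's inequality bounds the error on $B$ by
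\[
z\,\E\Big(\frac{2d}{Z+1}\Big)^\beta\le z\Big(\frac{2d}{kz}\Big)^\beta\le\Big(\frac{2d}k\Big)^\beta.
\]
The same computation applies to a nondecreasing $d(k)$.

\begin{corollary}\label{cor:linear}
Under Assumption \ref{ass:iid}, suppose that each $\mu_i$ is linear in $d_0$ known features. With least squares clipped to $[0,1]$ as the learner, Theorem \ref{thm:main} holds with $R(H)=O\big(n\sqrt{d_0H}\log^{5/2}(2H)\big)$.
\end{corollary}

\begin{proof}
Suppose that responses lie in $[0,1]$ and that the regression function lies in a given linear space of dimension $d_0$. Then truncated least squares has expected squared error $O(d_0(1+\log k)/k)$ under every design distribution \cite[Theorem 11.3]{GKKW}. Take $q=2$, $\alpha=1/2$ and $d(k)=O(d_0(1+\log k))$.
\end{proof}

Theorem 5.5 of \cite{RK} starts from the same regression bound and yields $\tilde O(H^{2/3})$.

\subsection{Optimality}

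\begin{theorem}\label{thm:lower}
Let $q\ge1$, $0<\alpha\le1/q$, $d\ge1$, $n\ge2$ and $\rho(H)\le1$. There are a finite family of instances and a learner that satisfies Assumption \ref{ass:learn} on each of them, with the following property. Every mechanism has, on some instance in the family, welfare regret at least
\[
\frac{H\rho(H)}{168}\quad\text{if }q\le1+\beta,\qquad\qquad
\frac{2^{-23}H\rho(H)}{(8+4\ln n)^{\alpha/(1-2\alpha)}}\quad\text{if }q>1+\beta.
\]
The instances have independent requests with a known distribution, and the bound holds even if the mechanism observes the recipient's utility.
\end{theorem}

The second case forces $\alpha<1/2$. If $\rho(H)>1$, the upper bound in Theorem \ref{thm:main} is trivial, and our optimality claims refer to the range $\rho(H)\le1$. Taking $q=1$ shows that the exponents $2/3$ and $1/2$ of \cite{RK} are optimal under the mean absolute error hypothesis made there. A stronger property of the learner is therefore necessary for any improvement.

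\section{Limitations and future work}

Our guarantees are in expectation, and realized welfare and revenue may fluctuate by much more than $R(H)$. Truthfulness is an approximate equilibrium property, and we do not claim dominant strategies. The proof uses the fact that agents cannot choose their requests or refuse an allocation after seeing its price. We assume i.i.d.\ rounds, as the linear example of \cite{RK} does, whereas their general theorem is phrased through an abstract error sequence. The lower bound is a worst case over models with a given learning rate, so particular models may be easier. The constants are large, and we report no experiments. Adapting to unknown $(q,\alpha,d)$ remains open.

\section{Conclusions and societal impact}

One unverifiable bit per round suffices to imitate the second-price auction at the minimax rate for honest agents, up to logarithms. Honest participants do not lose in expectation, even when others collude. Prices are random, however, so similar requests may be priced differently, and a platform using the mechanism should disclose this.

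\begin{thebibliography}{99}
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{BKS} M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. \emph{J. ACM}, 2015.
\bibitem{BSS} M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. \emph{SIAM J. Comput.}, 2014.
\bibitem{CFZ} Y. Chen, S. Feng and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.
\bibitem{DK} N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. \emph{EC}, 2009.
\bibitem{DHKN} S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
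\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HLL} D. Helmbold, N. Littlestone and P. Long. Apple tasting. \emph{Information and Computation}, 2000.
\bibitem{KGJS} K. Kandasamy, J. Gonzalez, M. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. \emph{JMLR}, 2023.
\bibitem{LKPR} K. {\L}atuszy\'nski, I. Kosmidis, O. Papaspiliopoulos and G. Roberts. Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures \& Algorithms}, 2011.
\bibitem{NP} \c{S}. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 2005.
\bibitem{NSV} H. Nazerzadeh, A. Saberi and R. Vohra. Dynamic pay-per-action mechanisms and applications to online advertising. \emph{Operations Research}, 2013.
\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 2015.
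\bibitem{RK} Z. Robertson and O. Koyejo. No bidding, no regret: Pairwise-feedback mechanisms for digital goods and data auctions. arXiv:2306.01860, 2023.
\bibitem{RVG} D. Rontogiannis, A. Artola Velasco and M. Gomez Rodriguez. Learning the cost of reliable inference. arXiv:2609.28322, 2026.
\bibitem{SX} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 2022.
\bibitem{ZL} M. Zhang and H. Luo. Online learning in contextual second-price pay-per-click auctions. \emph{AISTATS}, 2024.
\end{thebibliography}

\appendix

\section{Summary of notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$q,\alpha,d$ & The learner has $L_q$ error $(d/k)^\alpha$\\
$\beta,\ \kappa,\ \rho(T)$ & $\alpha q$, \ $\max\{q,1+\beta\}$, \ $[n(nd/T)^\beta]^{1/\kappa}$\\
$T=2^\Lambda$ & Length of the epoch\\
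$m2^s,\ \delta_s$ & Turns per agent and resolution in stage $s$\\
$b_j^s,\ \hat\gamma^s,\ A^s$ & Proxy bid, second largest proxy bid, active set\\
$\sigma,\ P$ & Separation stage and closing price of a profile\\
$\pi,\ p_t$ & List price, and payment after the waiver\\
$\xi_j^s$ & Excess error of agent $j$ through stage $s$\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted proofs}\label{app:proofs}

Both theorems use the following bound. If $\rho(T)\le1$, then
\begin{equation}\label{eq:rho}
\rho(T)\ge\rho(T)^{\kappa/(1+\beta)}=n(d/T)^{\beta/(1+\beta)}\ge n/\sqrt T.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Fix an epoch with $\rho=\rho(T)<1$ and condition on all earlier epochs. By \eqref{eq:rho}, $m\ge\sqrt T$ and $nm=O(2^q\Lambda\rho T)$. A completed stage $s$ satisfies $nm(2^{s+1}-1)\le T$, and hence
\begin{equation}\label{eq:stages}
s+1\le\Lambda,\qquad 2^s\le1/\rho.
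\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:bracket}]
(a) At stage $h$ each bid rises by an amount in $[0,\delta_h]$, so the second largest bid does too. Summing gives $b_j^s\le1-\delta_s$. An agent removed at stage $h\le s$ has $b_j^s=b_j^h\le\hat\gamma^h-\delta_h<\hat\gamma^s$, so she is not the leader. At separation the leader is ahead by at least $\delta_\sigma$, and all later increases of any one bid total less than $\delta_\sigma$.

(b) A silent agent always bids $0$, so both inequalities hold for her. They also hold for everyone at $s=0$. For a non-silent $j\in A^{s-1}$, step 2 gives
\[
b_j^s\le\max\{b_j^{s-1},\ \hat\mu_j^s-\delta_s/2\},\qquad
b_j^s+\delta_s\ge\min\{b_j^{s-1}+\delta_{s-1},\ \hat\mu_j^s+\delta_s/2\}.
\]
By induction, $b_j^s-\xi_j^s\le\mu_j\le b_j^s+\delta_s+\xi_j^s$ whenever $j\in A^{s-1}$. If instead $j$ was removed at a stage $h<s$, then her bid has not changed since, and $b_j^h+\delta_h\le\hat\gamma^h\le\hat\gamma^s$. This proves (b).

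By (a), a closing price lies in $[\hat\gamma^\sigma,\hat\gamma^\sigma+\delta_\sigma]$, so it is at most the leader's bid at separation. Thus every list price lies between $0$ and a current or earlier bid of the recipient. Together with (a) and (b), this gives \eqref{eq:cap} and the claim about silent agents.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:error}]
The coins are independent of the profiles, utilities and comparison points, so fixing them does not change the law of these data. Condition on the history before a completed stage $s\ge1$, and suppose that $j$ is not silent. The set $B_j^s$ is now fixed, and $j$ receives the good on each of her turns whose profile lies in $B_j^s$. Her $K$ batches are therefore independent samples of the kind in Assumption \ref{ass:learn}, regardless of the other agents' reports.

Consider a stage in which $\mathcal L$ is run, and put $a=(d/(k_T2^s))^\beta$. Call an output $f$ \emph{good} if $\int_{B_j^s}|f-\mu_j|^q\,d\nu\le2^8a$. By Markov's inequality, each output is bad with probability at most $2^{-8}$. So the probability that at least $K/4$ outputs are bad is at most $2^K2^{-8K/4}=2^{-K}$.

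At any request, more than $K/2$ outputs are at least as far from $\mu_j$ as their median is. If fewer than $K/4$ outputs are bad, then more than $K/4$ of these are good. Hence, with probability at least $1-2^{-K}$,
\begin{equation}\label{eq:median}
\int_{B_j^s}|\hat\mu_j^s-\mu_j|^q\,d\nu\le\frac4K\sum_{f\text{ good}}\int_{B_j^s}|f-\mu_j|^q\,d\nu\le2^{10}a.
\end{equation}

Since $k_T\ge\rho T/n$, we have $(d/k_T)^\beta\le\rho^{\kappa-\beta}/n$. Since $\kappa-1-\beta=(q-1-\beta)_+$, \eqref{eq:stages} gives $2^{s(q-1-\beta)}\le\rho^{-(\kappa-1-\beta)}$. Using $(x-y)_+\le x^qy^{1-q}$ for $x\ge0$ and $y>0$, we obtain from \eqref{eq:median}
\begin{equation}\label{eq:excess}
\int_{B_j^s}\big(|\hat\mu_j^s-\mu_j|-\delta_s/2\big)_+\,d\nu
\le2^{q+9}\,2^{s(q-1-\beta)}(d/k_T)^\beta\le2^{q+9}\rho/n.
\end{equation}
When $q=1$, the learner is run only in stage $1$, where $B_j^1=\mathcal W^n$. In that case \eqref{eq:median} gives $\int|\hat\mu_j^1-\mu_j|\,d\nu\le2^{10}\rho/n$, which implies the final bound in \eqref{eq:excess} for every $s$.

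There are at most $\Lambda$ completed stages. The total failure probability is at most $\Lambda2^{-K}\le1/(4T)$, and the sum of the bounds \eqref{eq:excess} is at most $2^{q+9}\Lambda\rho/n\le m/T$. This proves (a).

For (b), let $\bar\mu_j=\int\mu_j\,d\nu$. Agent $j$ is silent with probability $(1-\bar\mu_j)^m$, and this event contributes $\bar\mu_j(1-\bar\mu_j)^m\le1/m\le m/T$. As $\xi_j^s\le1$, part (a) bounds the remaining contribution by $m/T+1/(4T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $w$ be the profile of the round, and put $\xi=\max_{j\in G}\xi_j^\ell(w)$. Since $w$ is independent of the past, Lemma \ref{lem:error} gives $\E\xi\le\varepsilon$. Set $\sigma=\infty$ if $w$ has not separated by the end of stage $\ell$. We treat open and closed profiles separately.

\emph{Open profiles.} Put $\delta=\delta_{\min\{\sigma,\ell\}}$. Given $\sigma=s\le\ell$, the profile is open exactly when coins $s+1,\dots,\ell$ are all tails, which has probability $2^{s-\ell}$. An unseparated profile is always open. Therefore
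\[
\E[\delta\,\I(\text{open})]=\delta_\ell.
\]
Let $h=\min\{\sigma-1,\ell\}$. At stage $h$ all bids were below $\hat\gamma^h+\delta_h$, and $\delta_h\le2\delta$. Lemma \ref{lem:bracket} thus gives $\max_{j\in G}\mu_j\le\hat\gamma^\ell+4\delta+\xi$. The recipient lies in $A^\ell$, so $\pi\ge\hat\gamma^\ell-\delta_\ell$. Hence
\begin{equation}\label{eq:open}
\max_{j\in G}\mu_j-\pi\le5\delta+\xi,
\end{equation}
and open profiles contribute at most $5\delta_\ell+\varepsilon$ to \eqref{eq:under}. If $G=[n]$, every bid is at most the corresponding value plus $\xi$. Then $\pi\le\hat\gamma^\ell\le\gamma+\xi$, and open profiles contribute at most $\varepsilon$ to \eqref{eq:over}.

\emph{Closed profiles.} Fix $1\le s<\ell$. Let $F$ be the event that $\sigma=s$ and that the leader $\lambda$ at separation belongs to $S$. Define a second run of the mechanism by replacing coins $s+1,\dots,\ell$ with tails. Keep the same strategies and all other randomness, including $w$. Let $\tilde\gamma^h$ and $\tilde\xi$ be the values of $\hat\gamma^h$ and $\xi$ in this run. Lemma \ref{lem:error} holds for every coin sequence, so $\E\tilde\xi\le\varepsilon$. On $F$, the profile stays open in the second run and has leader $\lambda$.

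Let $L$ be the least $h\ge1$ for which the actual coin $s+h$ is heads. For $h\le\ell-s$, the event $L=h$ has probability $2^{-h}$ and is independent of the second run. On this event the two runs agree until coin $s+h$ is tossed, because no strategy depends on future coins. So on $F\cap\{L=h\}$,
\[
P(w)=\hat\gamma^s+2^h(\tilde\gamma^{s+h}-\tilde\gamma^{s+h-1}).
\]
Let $v$ be any bounded variable determined by $w$ and the history through stage $s$. Summing over $h=1,\dots,\ell-s$ gives
\begin{equation}\label{eq:telescope}
\E\big[\I(F,\text{closed})(P(w)-v)\big]
=\E\big[\I(F)\big(\tilde\gamma^\ell-v+2^{s-\ell}(v-\hat\gamma^s)\big)\big].
\end{equation}

For \eqref{eq:under}, take $v=\max\{\hat\gamma^s,\max_{j\in G\setminus\{\lambda\}}\mu_j\}$. The last term in \eqref{eq:telescope} is nonnegative. In the second run every agent other than $\lambda$ bids at most $\tilde\gamma^\ell$, so Lemma \ref{lem:bracket} gives $v\le\tilde\gamma^\ell+\delta_\ell+\tilde\xi$. Closed profiles with $\sigma=s$ therefore contribute at most $\Prob(\sigma=s)\delta_\ell+\varepsilon$ to \eqref{eq:under}.

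For \eqref{eq:over}, take $v=\gamma$. Lemma \ref{lem:bracket} gives $\tilde\gamma^\ell\le\gamma+\tilde\xi$ and $\gamma\le\max_{j\ne\lambda}\mu_j\le\hat\gamma^s+\delta_s+\tilde\xi$. So \eqref{eq:telescope} is at most $\Prob(\sigma=s)\delta_\ell+2\varepsilon$.

Summing over $s$, adding the open profiles and using $\ell+1\le\Lambda$ proves \eqref{eq:under} and \eqref{eq:over}.

\emph{Welfare.} Let $G=[n]$. At an open profile, \eqref{eq:cap} and \eqref{eq:open} bound the loss by $5\delta+2\xi$. At a closed profile, every $j\ne I$ satisfies
\[
\mu_j\le\hat\gamma^\sigma+\delta_\sigma+\xi\le b_I^\sigma+\xi\le\mu_I+2\xi.
\]
Taking expectations proves \eqref{eq:welfare}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ir}]
Nothing is charged in stage $0$, so suppose that the segment extends beyond it. In stage $0$, the truthful agent $j$ has expected utility
\[
m\bar\mu_j\ge\Prob(j\text{ is not silent}).
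\]
A silent agent pays nothing. It therefore suffices to show that, given any history of stage $0$ in which $j$ is not silent, her expected utility in the rest of the segment is at least $-1$.

For a round $t$ of the segment in stage $\ell+1$, let $X_t=\xi_j^\ell(w_t)\in[0,1]$. Its conditional mean given the past is $a_t=\int\xi_j^\ell\,d\nu$. Put $X=\sum_tX_t$ and $V=\sum_t\I(I_t=j)\mu_{jt}$, with both sums over these rounds. By \eqref{eq:cap}, her list prices total at most $V+X$. After the waiver she pays at most $V+(X-3m)_+$.

Since $e^x\le1+(e-1)x$ on $[0,1]$, successive conditioning gives $\E\exp(X-(e-1)\sum_ta_t)\le1$. Hence
\[
\Prob\Big(X>3m,\ \sum_ta_t\le m\Big)\le e^{-(4-e)m}\le e^{-\sqrt T}.
\]
By Lemma \ref{lem:error}(a), $\sum_ta_t>m$ has probability at most $1/(4T)$. As $X\le T$,
\[
\E(X-3m)_+\le\tfrac14+Te^{-\sqrt T}\le\tfrac14+4e^{-2}<1.\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
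The price range follows from \eqref{eq:cap}. Summing Lemma \ref{lem:ir} over epochs gives $U_i(H)\ge0$. By \eqref{eq:cap} and Lemma \ref{lem:error}(b), a truthful agent's expected overcharges total at most $3m$ per epoch.

Stage $\ell+1$ has at most $nm2^{\ell+1}$ rounds, and $T\varepsilon=3nm$. So each right-hand side in Lemma \ref{lem:round} sums to $O(nm\Lambda)$ over any initial segment of the epoch. Stage $0$ adds at most $nm$, and the waivers change total payments by at most $3nm$. The total error in the epoch is thus $O(2^qT\rho(T)\Lambda^2)$. This also holds when $\rho(T)\ge1$, since the error is then at most $T$.

The epochs that meet $[1,H]$ have $T\le2H$. The function $T\rho(T)$ is proportional to a power of $T$ with exponent in $[1/2,1)$. The errors therefore sum to at most $R'=O(2^qH\rho(H)\log^2(2H))$. In other words, \eqref{eq:under}, \eqref{eq:over} and \eqref{eq:welfare} hold when summed over $t\le H$, with $p_t$ in place of $\pi$ and $R'$ on the right.

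Part 3 follows by taking $S=G=[n]$, because $\max_{j\ne I}\mu_j\ge\gamma$. For the utility bound in part 4, take $S=C$ in \eqref{eq:under} and use
\[
\I(I\in C)\Big(\mu_I-\max_{j\in G}\mu_j\Big)\le\Big(\max_{i\in C}\mu_i-\max_{j\in G}\mu_j\Big)_+.
\]
For the revenue bound in part 4, take $S=[n]$ and note that $\max_{j\in G\setminus\{I\}}\mu_j$ is at least the second price among $G$, which is $0$ if $|G|<2$.

It remains to prove part 2. Let $U_i^*=\E\sum_{t\le H}(\mu_{it}-\gamma_t)_+$. By the bound just proved for $C=\{i\}$, every strategy of $i$ earns at most $U_i^*+R'$. Checking the cases $I=i$ and $I\ne i$ shows that
\[
\I(I=i)(\mu_i-\gamma)\ge(\mu_i-\gamma)_+-(\max_j\mu_j-\mu_I).
\]
With \eqref{eq:welfare}, and \eqref{eq:over} for $S=\{i\}$, this shows that truthful reporting earns at least $U_i^*-2R'$. The gain from misreporting is at most $3R'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

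Write $\rho=\rho(H)$. In both constructions, requests are independent and uniform on $[D]\times[N]$. A \emph{cell} is a pair $(j,a)$ of an agent and an index $a\in[D]$. Each cell has one special request $(a,\theta_{ja})$, which agent $j$ values more highly. We draw the $\theta_{ja}$ independently and uniformly from $[N]$ and bound the regret $\mathcal R$ averaged over this draw. An allocation on a special request is a \emph{hit}. We use $\min\{1,x\}\le x^\beta$ for $x\ge0$.

\medskip
\noindent\textbf{Case 1: $q\le1+\beta$.} Put
\[
x=n/\rho=(H/d)^{\beta/(1+\beta)}\ge n,\qquad N=\lceil2x\rceil,\qquad D=\lfloor H/x^2\rfloor.
\]
By \eqref{eq:rho}, $D\ge1$. Also $2n\le N\le3x$, $DN^2\ge2H$, and $D^\beta\le(H/x^2)^\beta=d^\beta x^{1-\beta}$. Agent $1$ has constant utility $1/2$ and no cells. Every other agent has utility $1$ on her special requests and $0$ elsewhere. Call an allocation with utility $0$ a \emph{miss}.

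\emph{The learner.} For agent $1$, output $1/2$. For $j\ge2$, output $1$ on the requests seen with report $1$, and $0$ elsewhere. Let $z_a\le1/(DN)$ be the probability that a profile lies in $B$ and has $w_j=(a,\theta_{ja})$. The expected error on $B$ is
\[
\sum_az_a(1-z_a)^k\le\min\{1/N,\ D/k\}\le N^{\beta-1}(D/k)^\beta\le(d/k)^\beta.
\]

\emph{The regret.} A round contains a special request with probability $\phi=1-(1-1/N)^{n-1}\ge n/(4N)$. Comparing with the constant utility of agent $1$ gives
\begin{equation}\label{eq:hits}
2\mathcal R\ge\big(H\phi-\E[\text{hits}]\big)+\E[\text{misses}].
\end{equation}
Both terms are nonnegative, so $\E[\text{misses}]\le2\mathcal R$.

Let $J$ be the number of cells that are ever hit. At most $(2/N)\cdot\text{misses}$ cells accumulate $N/2$ or more misses. In a cell with no hit and fewer than $N/2$ misses, the special request is uniform over the untested positions. An allocation there is a hit with conditional probability $z\le2/N\le1/2$, and so $z\le(4/N)(1-z)$. Summing over these allocations and adding the cells with many misses gives
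\[
\E J\le(6/N)\,\E[\text{misses}]\le12\mathcal R/N.
\]
After the first hit in a cell, its special request recurs at most $H/(DN)\le N/2$ times in expectation. Thus $\E[\text{hits}]\le N\,\E J\le12\mathcal R$. Now \eqref{eq:hits} gives $14\mathcal R\ge Hn/(4N)\ge H\rho/12$, as claimed.

\medskip
\noindent\textbf{Case 2: $q>1+\beta$.} Here $q>2\beta$. Put
\[
N=n,\qquad D=\lceil\rho^2H/n^2\rceil,\qquad\eta=2^{-20}(8+4\ln n)^{-\beta/(q-2\beta)},\qquad g=\eta\rho.
\]
By \eqref{eq:rho}, $D\le2\rho^2H/n^2$, so $y=H/(Dn)$ satisfies $1\le y\le n/\rho^2$. All $n$ agents have Bernoulli utilities, with mean $1/2+g$ on special requests and $1/2$ elsewhere.

\emph{The learner.} The constant output $1/2$ has error at most $g^q/n$. A second rule computes, for each request, the likelihood ratio $W$ of its reports under mean $1/2+g$ against mean $1/2$. It outputs $1/2+g$ if $W\ge n^2$, and $1/2$ otherwise.

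Let $z$ be the probability that a profile lies in $B$ and carries this request. The Hellinger affinity of the two Bernoulli laws is $(\sqrt{1+2g}+\sqrt{1-2g})/2\le1-g^2/2$. Hence
\[
\E_{1/2}W^{1/2}=\E_{1/2+g}W^{-1/2}\le e^{-kzg^2/2}.
\]
By Markov's inequality, an ordinary request is misclassified with probability at most $e^{-kzg^2/2}/n$, and a special request with probability at most $\min\{1,ne^{-kzg^2/2}\}$. After multiplication by $z$, these bounds are at most $2/(nkg^2)$ and $2(1+\ln n)/(kg^2)$ respectively. Summing over requests, the second rule has error at most $(g^q/n)(k_0/k)$, where
\[
k_0=\frac{2Dn(2+\ln n)}{g^2}\le\frac{(8+4\ln n)H}{\eta^2n}.
\]
Use the first rule for $k\le k_0$ and the second otherwise. Since $\rho^q=n(nd/H)^\beta$, the error is at most
\[
(g^q/n)(k_0/k)^\beta\le\eta^{q-2\beta}(8+4\ln n)^\beta(d/k)^\beta\le(d/k)^\beta.
\]

\emph{The regret.} A round contains a special request with probability $1-(1-1/n)^n\ge1/n+1/4$. Therefore
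\begin{equation}\label{eq:hits2}
\mathcal R\ge g\big(H/n+H/4-\E[\text{hits}]\big).
\end{equation}
Let $M=\lceil512y\rceil\le2^{10}y$. At most $H/M$ cells receive more than $M$ allocations. The number of appearances of a cell's special request is binomial with mean $y$, so its second moment is at most $2y^2$. By Cauchy--Schwarz, the expected number of hits in these cells is at most
\[
\sqrt{(H/M)\cdot nD\cdot2y^2}\le H/16.
\]

It remains to count the hits among the first $M$ allocations of each cell. Fix a cell and the special requests of all other cells. Stop the history at the cell's $M$th allocation or at time $H$, whichever comes first. Let $Q_\theta$ be the law of the stopped history when the special position is $\theta\in[n]$, and let $Q_0$ be its law when the cell has no special request. Let $Y_\theta$ count the allocations at position $\theta$ in the stopped history. The chain rule gives
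\[
\mathrm{KL}(Q_0\|Q_\theta)=-\tfrac12\ln(1-4g^2)\,\E_0Y_\theta\le4g^2\,\E_0Y_\theta.
\]
Since $\sum_\theta Y_\theta\le M$, Pinsker's and Jensen's inequalities yield
\[
\frac1n\sum_\theta\mathrm{TV}(Q_0,Q_\theta)\le g\sqrt{2M/n}.
\]
The variables $Z_\theta=Y_\theta-\frac1n\sum_{\theta'}Y_{\theta'}$ sum to zero, and each ranges in an interval of length $M$. So $\frac1n\sum_\theta\E_\theta Z_\theta\le Mg\sqrt{2M/n}$. The left side is the expected number of counted hits in the cell, minus $1/n$ times the expected number of counted allocations in it. Summing over the $nD$ cells, the expected number of counted hits is at most
\[
H/n+nDMg\sqrt{2M/n}\le H/n+2^{16}\eta H\le H/n+H/16.
\]
Altogether $\E[\text{hits}]\le H/n+H/8$, and \eqref{eq:hits2} gives $\mathcal R\ge gH/8$. This is the stated bound, because $\beta/(q-2\beta)=\alpha/(1-2\alpha)$.\qed

\end{document}
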